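# A Short Proof of the Aristocrat Utility Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wolpert's Aristocrat Utility theorem describes the private utilities that are aligned with a given utility, finds the baseline that makes them most learnable, and characterizes the distribution over moves that maximizes the resulting ambiguity shift. We prove the first part directly from the definitions, and read the other two off a single variance identity. The move and context spaces are arbitrary. We assume only that the relevant expectations exist and, for the third part, that the shift is defined. Two points of the original wording need repair: "positive derivative" must be read as "strictly increasing", and the two moves being compared must be ordered so that the signal is positive. Factoredness of the Wonderful Life Utility follows as a corollary.

## Introduction

This paper concerns the choice of a private utility for one agent in a collective. That utility should rank the agent's moves as the world utility does. It should also let the agent detect the effect of its own move against the noise produced by the rest of the system.

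The main design result of Wolpert's theory of collectives, Thm. 9 of [7], reconciles these goals. Its first part describes all correctly aligned utilities. Its second says that the best baseline to subtract from such a utility is its average over the agent's own moves, which gives the **Aristocrat Utility** (AU). Its third concerns the distribution used to form that average.

The only proof of all three parts that we know is the one in [7]. It obtains the first part from two earlier theorems. For the second, it writes the noise as an integral over pairs of contexts, minimizes separately for each pair, and checks that one baseline realizes all these minima. For the third, it introduces a pair of moves as well, rearranges the resulting fourfold integral, and then eliminates the pair of contexts. It also assumes there that the old and new utilities have equal signal. This holds for difference utilities but not in general.

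We never introduce a pair of contexts. Comparing two moves in the *same* context cancels the baseline, and this splits the noise into two terms. The first is the variance of the error in the baseline, which gives the second part of the theorem. The other is half the denominator in the third part. So one identity supplies both the optimizer and the optimal value. No result of [7] is used, and equality of signals is not needed.

The ingredients are classical. The identity is an elementary case of the analysis of variance [4], written with an independent resample as in [2]. The scalar formula behind it is the one Wolpert uses three times in his proof; we use it once. AU itself is due to Wolpert and Tumer [8], and its optimality among difference utilities is also stated in [9]. Related least-squares arguments give optimal baselines for gradient estimators [3, 5, 6], and Deshmukh et al. [1] prove that a sequential version of AU uniquely minimizes a mean-square criterion. Those results concern objectives other than the one in Thm. 9. Our contribution is the shorter route to that theorem.

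The next section gives the definitions. Section 2 states the identity and the theorem, and applies them to the Wonderful Life Utility. Proofs are in App. A, and App. B explains the two repairs. The further step from learnability to actual performance rests on the behavioral premises of [7]. It is not part of the theorem, and we do not address it.

## 1 Factoredness and Learnability

### (i) Contexts and intelligence

Let $C$ be the set of allowed **worldpoints**, and let $\rho$ be a partition of $C$. The element $r=\rho(z)$ containing $z$ is the agent's **context**. Intuitively, it records everything the agent does not control. A **utility** is a real-valued function on $C$.

An **intelligence** operator assigns to each utility $U$ a function $N_{\rho,U}:C\to[0,1]$, subject to two conditions:

a) If $\operatorname{sgn}[U_1(z')-U_1(z)]=\operatorname{sgn}[U_2(z')-U_2(z)]$ for all $z'\in\rho(z)$, then $N_{\rho,U_1}(z)=N_{\rho,U_2}(z)$.

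b) If $z$ and $z'$ share a context, then $\operatorname{sgn}[N_{\rho,U}(z)-N_{\rho,U}(z')]=\operatorname{sgn}[U(z)-U(z')]$.

Fix any such operator. Utilities $U_1$ and $U_2$ are **factored** at $z$ if $N_{\rho,U_1}=N_{\rho,U_2}$ throughout $\rho(z)$.

### (ii) Signal, noise, and the ambiguity shift

As in [7], any **move** $x$ of the agent can accompany any context $r$, and the utilities that we average are functions $U(x,r)$. We write $U_x$ for the function $r\mapsto U(x,r)$.

Fix the agent's information $l$. It determines a distribution $P=P(r\mid l)$ over contexts, to which unsubscripted $E$ and $\operatorname{Var}$ refer. Let $f$ be a distribution over moves. We write $E_f$ for the average over independent draws $\xi,\xi'$ from $f$, and set

$$\bar U(r)\equiv E_f\,U(\xi,r).$$

Every utility and baseline that we average is assumed to be jointly measurable, and integrable in $r$, in $x$, and under $f\times P$.¹ Variances may be infinite.

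Fix two moves $x^1,x^2$. The **signal**, **noise** and **learnability** of $U$ are

$$S(U)\equiv EU_{x^1}-EU_{x^2},\qquad \Sigma_f(U)\equiv E_f\operatorname{Var}(U_\xi),\qquad \Lambda_f(U)\equiv\frac{S(U)}{\sqrt{\Sigma_f(U)}}.$$

When the noise is zero, $\Lambda_f$ is $+\infty$, $0$ or $-\infty$ according to the sign of the signal. When the noise is infinite, $\Lambda_f=0$.

Now suppose that $U_1$ and $U_2$ have positive finite noise, and that for some $K>0$ and function $h$, each $U_1(x,\cdot)$ has the distribution of $KU_2(x,\cdot)+h(x)$. Wolpert calls $[h(x^2)-h(x^1)]/K$ the **ambiguity shift** from $U_2$ to $U_1$. Taking means and variances gives

$$S(U_1)=KS(U_2)+h(x^1)-h(x^2),\qquad \Sigma_f(U_1)=K^2\,\Sigma_f(U_2).$$

The shift therefore equals

$$\Delta_f(U_2,U_1)\equiv S(U_2)-S(U_1)\sqrt{\frac{\Sigma_f(U_2)}{\Sigma_f(U_1)}}.\tag{1}$$

We use Eq. 1 as the definition whenever both noises are positive and finite, whether or not such $K$ and $h$ exist.

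¹ The first two integrability conditions make the signal and $\bar U$ meaningful. Given them, the third is automatic for a utility of finite noise. Indeed $W\equiv U-EU_x$ is then square-integrable under $f\times P$, and $EU_x=U(x,r)-W(x,r)$ is $f$-integrable, as one sees by fixing a typical $r$.

## 2 Optimal Private Utilities

### (i) Splitting the noise

Define the **contrast noise** of $U$ by

$$T_f(U)\equiv E_f\operatorname{Var}(U_\xi-U_{\xi'}).$$

Intuitively, this is the noise that remains when two moves are compared in a common context. Subtracting a function of the context cannot change it. The following identity says that the rest of the noise comes from $\bar U$.

**Lemma 1** *For every $U$ and $f$ satisfying the integrability assumption,*

$$\Sigma_f(U)=\operatorname{Var}(\bar U)+\tfrac12\,T_f(U).$$

### (ii) The Aristocrat theorem

Given a utility $U_2$ and a family of functions $F_r$, write

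$$V(x,r)\equiv F_r(U_2(x,r)),\qquad A_f\equiv V-\bar V.$$

When every $F_r$ is the identity, $A_f$ is the Aristocrat Utility of $U_2$. The following is Thm. 9 of [7], with the repairs described in App. B.

**Theorem 1**

*i) $U_1$ and $U_2$ are factored at $z$ iff, for all $z'\in r\equiv\rho(z)$,*

$$U_1(z')=F_r(U_2(z'))-D(r),$$

*for some number $D(r)$ and some $F_r$ that is strictly increasing on the values $U_2$ takes in $r$.*

*ii) Fix $F$ and $f$. Among all baselines $D(r)$, the choice*

$$D(r)=\bar V(r)=E_f\,F_r(U_2(\xi,r))$$

*maximizes $|\Lambda_f(V-D)|$, and maximizes $\Lambda_f(V-D)$ if $S(V)\ge0$. It does not depend on $l$, $x^1$ or $x^2$. If $S(V)\neq0$ and $T_f(V)<\infty$, it is the only maximizer of $|\Lambda_f(V-D)|$, up to an additive constant and a $P$-null set.*

*iii) Fix $F$ and suppose $S(V)>0$. Over any family of distributions $f$ for which $\Delta_f(U_2,A_f)$ is defined, the maximizers of that shift are exactly*

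$$\operatorname{argmin}_f\ \frac{\Sigma_f(U_2)}{T_f(V)}.$$

The ratio in (iii) is the one displayed in [7]. Its denominator is written there with a delta function, which forces the two copies of $F$ to be evaluated at the same context.

### (iii) Example: clamping

Let $H$ be a utility defined on a space $\zeta\supseteq C$, and let $\pi$ be a partition of $\zeta$. A **clamping** operator $\mathrm{CL}$ sends $z$ to a point, or to a set on which $H$ is constant, that depends only on $\pi(z)$. The associated **Wonderful Life Utility** (WLU) is $H(z)-H(\mathrm{CL}(z))$. The simplest case clamps the agent's move to a fixed $x'$, giving

$$W^{x'}(x,r)\equiv H(x,r)-H(x',r).$$

**Corollary 1**

*i) If every context lies inside an element of $\pi$, then the WLU is factored with respect to $H$ at every point of $C$.*

*ii) If $H$ satisfies the integrability assumption, then $E_f\,\Sigma_f(W^{\xi'})=2\,\Sigma_f(H-\bar H)$. Hence some clamped move $x'$ satisfies*

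$$|\Lambda_f(W^{x'})|\ \ge\ |\Lambda_f(H-\bar H)|/\sqrt2 .$$

Part (i) is Wolpert's principal result on the WLU, Thm. 10 of [7]. Part (ii) interprets the denominator in Thm. 1(iii): for a difference utility, it is the expected noise of a WLU whose clamped move is drawn from $f$.

## A Proofs

**Proof of Lemma 1:** Subtracting $EU_x$ from $U(x,r)$ changes each of $U_x$, $\bar U$ and $U_x-U_{x'}$ by a constant, so it changes none of the variances. We may therefore assume that all these functions of $r$ have mean zero.

For fixed $r$, the variables $Y=U(\xi,r)$ and $Y'=U(\xi',r)$ are independent and identically distributed. Expanding $(Y-Y')^2$ gives

$$E_fY^2=(E_fY)^2+\tfrac12\,E_f(Y-Y')^2 .$$

Average this over $r$. Every integrand is non-negative, so the order of the averages is immaterial, and the three terms become $\Sigma_f(U)$, $\operatorname{Var}(\bar U)$ and $\tfrac12T_f(U)$. **QED.**

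**Proof of Thm. 1:** For (i), suppose the two intelligences agree on $r$. By (b),

$$\operatorname{sgn}[U_1(z')-U_1(z'')]=\operatorname{sgn}[U_2(z')-U_2(z'')]\qquad\forall\,z',z''\in r.$$

So $F_r:U_2(z')\mapsto U_1(z')$ is well defined and strictly increasing, and we take $D(r)=0$. Conversely, any representation as in (i) gives this equality of signs, and then (a) makes the intelligences agree on $r$.

For (ii), $D$ cancels from the difference between any two moves. Thus $S(V-D)=S(V)$ and $T_f(V-D)=T_f(V)$, and Lemma 1 reads

$$\Sigma_f(V-D)=\operatorname{Var}(\bar V-D)+\tfrac12\,T_f(V).\tag{2}$$

Only the first term on the right involves $D$. It is non-negative, and vanishes exactly when $D-\bar V$ is almost surely constant. Since the signal is fixed, (ii) follows.

For (iii), put $D=\bar V$ in Eq. 2 and substitute into Eq. 1:

$$\Delta_f(U_2,A_f)=S(U_2)-S(V)\sqrt{\frac{2\,\Sigma_f(U_2)}{T_f(V)}}.\tag{3}$$

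Neither signal depends on $f$, and $S(V)>0$. So the shift is a strictly decreasing function of the ratio. **QED.**

**Proof of Coroll. 1:** In (i), $H(\mathrm{CL}(z))$ is constant on each context. Apply Thm. 1(i) with $F_r$ the identity.

In (ii), $E_f\,\Sigma_f(W^{\xi'})=T_f(H)$ by definition, and $T_f(H)=2\Sigma_f(H-\bar H)$ by Eq. 2. Some $x'$ has noise no greater than this average, and all these utilities have signal $S(H)$. **QED.**

## B The Two Repairs

Neither repair is needed in the proof of any true case of the original statement. Each removes cases in which its literal wording is false.

First, Thm. 9(i) of [7] asks that $F_r$ have positive derivative. Such a function on $\mathbb R$ is strictly increasing, so Thm. 1(i) contains the "if" direction. The "only if" direction fails with that wording. Take one context, moves $x\in[-1,1]$, $U_2=x$ and $U_1=x^3$. These utilities are factored, yet any representation forces $F_r(t)=t^3+D(r)$, whose derivative vanishes at $0$. Strict monotonicity is also the condition used in Thm. 2 of [7].

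If $U_2$ takes only finitely many values $t_1<\dots<t_n$ in $r$, the two wordings agree. Write $y_i=F_r(t_i)$, and choose $\varepsilon>0$ below every slope $(y_{i+1}-y_i)/(t_{i+1}-t_i)$. Let $\phi$ be the constant $\varepsilon$ plus, on each $[t_i,t_{i+1}]$, a triangular bump of area $y_{i+1}-y_i-\varepsilon(t_{i+1}-t_i)$. Then $y_1+\int_{t_1}^t\phi$ agrees with $F_r$ at every $t_i$ and has positive derivative.

Second, learnability and the shift both change sign when $x^1$ and $x^2$ are interchanged, so an orientation is implicit in [7]. Eqs. 2 and 3 settle the remaining cases. If $S(V)<0$, then $\bar V$ minimizes the signed learnability, and the argmin in (iii) becomes an argmax. If $S(V)=0$, all baselines tie and all $f$ tie.

Finally, we have kept Wolpert's sign convention, under which

$$\Delta_f(U_2,U_1)=\sqrt{\Sigma_f(U_2)}\,\big[\Lambda_f(U_2)-\Lambda_f(U_1)\big].$$

A gain in learnability thus corresponds to a negative shift. By Eq. 3, when $S(V)>0$ the most negative shift is obtained by maximizing the ratio in (iii).

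## References

[1] S. Deshmukh, J. Subramanian, R. Addanki, and N. Vlassis. COSAC: Counterfactual credit assignment in sequential cooperative teams. arXiv:2604.17693, 2026.

[2] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9:586–596, 1981.

[3] E. Greensmith, P. L. Bartlett, and J. Baxter. Variance reduction techniques for gradient estimates in reinforcement learning. *Journal of Machine Learning Research*, 5:1471–1530, 2004.

[4] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

[5] J. G. Kuba et al. Settling the variance of multi-agent policy gradients. arXiv:2108.08612, 2021.

[6] W. Macready and D. H. Wolpert. Distributed constrained optimization with semicoordinate transformations. arXiv:0811.0823, 2008.

[7] D. H. Wolpert. Theory of collective intelligence. In *Collectives and the Design of Complex Systems*. Springer, 2004. Theorem numbers refer to the version of June 21, 2003.

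[8] D. H. Wolpert and K. Tumer. Optimal payoff functions for members of collectives. *Advances in Complex Systems*, 4(2/3):265–279, 2001.

[9] D. H. Wolpert, K. Tumer, and E. Bandari. Improving search algorithms by using intelligent coordinates. arXiv:math/0301268, 2003.
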